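# Joint Independent Subspace Analysis with Unequal Dimensions and Unknown Noise: Uniqueness and Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when second-order joint independent subspace analysis (JISA) can separate real Gaussian sources mixed by square nonsingular matrices. A source may have any dimension in each dataset, and its covariance blocks may have any rank. Any known subset of the datasets may carry additive Gaussian noise, independent across datasets, with unknown positive-definite covariance. We show that local identifiability is decided by one linear system per pair of sources, and that it implies global identifiability when the sources are irreducible. Our main result lists, by explicit integer conditions, all source dimensions for which this test always fails. They form three scenarios. For all other dimensions, the test succeeds for almost all covariances. We also list the dimensions for which almost every source is irreducible. These results extend the identifiability theorem of Lahat and Jutten and address two questions that they left open, on unequal dimensions and on noise. In particular, noise can make irreducible sources of different dimensions inseparable, which is impossible in their model.**

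***Index Terms*—Blind source separation, independent vector analysis, coupled block diagonalization, identifiability, additive noise, symmetric quivers.**

## I. Introduction

This paper studies the identifiability of joint independent subspace analysis (JISA) [1], [2]. In JISA, each of several datasets is a mixture of independent multivariate sources, and each source may be correlated across datasets. Independent vector analysis (IVA) is the case of one-dimensional sources. If the sources are Gaussian with independent and identically distributed (i.i.d.) samples, no dataset can be unmixed alone, and separation rests on the correlations between datasets.

Lahat and Jutten [1] characterized identifiability under the following restrictions: there is no noise, each source has the same dimension in all datasets, its covariance is nonsingular, and each of its cross-covariance blocks is zero or nonsingular. They showed that separation fails when two sources have equivalent covariances, possibly on an isolated group of datasets. They left two questions open.

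1. Which unequal dimensions allow identifiability? Some that do not were found in [3], and the general case was deferred in [1, Section IV].
2. Can additive noise create new non-identifiable cases [1, Section VIII-D]?

We remove all four restrictions. We answer both questions for noise that is independent across datasets and has an unknown, unstructured covariance in each noisy dataset. The mixing matrices remain square and nonsingular, as in [1].

Such noise makes the covariance within a dataset uninformative. The data then cannot be whitened, and the orthogonal form of Schur's lemma used in [1] is unavailable. Its conclusion also fails: irreducible sources can be inseparable without being equivalent. Nevertheless, the dimensions that force failure can be listed exactly, for any number of datasets and any choice of the noisy ones (Theorem V.2).

### A. Notations

Superscripts $[k]$ and $[k,l]$ index datasets. *Block diagonal* refers to the partition into datasets. For an integer vector $\mathbf m=(m^{[1]},\dots,m^{[K]})$, we write $|\mathbf m|=\sum_k m^{[k]}$. "Almost every" refers to Lebesgue measure on covariance matrices.

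### B. Outline

Sections II and III define the model and irreducibility. Section IV reviews earlier work. Section V states the results, which Sections VI and VII interpret and illustrate. The theorems are proved in the appendices.

## II. Problem Formulation

### A. JISA with Noise

Consider $K\ge2$ datasets and $R\ge2$ sources, with i.i.d. samples of

$$\mathbf x^{[k]}=\sum_{i=1}^R\mathbf A_i^{[k]}\mathbf s_i^{[k]}+\mathbf v^{[k]},\qquad k=1,\dots,K. \tag{1}$$

The vector $\mathbf s_i^{[k]}$ has length $m_i^{[k]}\ge0$. We call $\mathbf m_i=(m_i^{[1]},\dots,m_i^{[K]})\neq\mathbf 0$ the *profile* of source $i$. Our assumptions are as follows.

**(B1)** The stacked vectors $\mathbf s_i=(\mathbf s_i^{[k]})_k$ are independent, real, zero-mean and Gaussian. Their covariances $\mathbf S_i$ are arbitrary positive-semidefinite matrices.

**(B2)** Each $\mathbf A^{[k]}=[\mathbf A_1^{[k]}|\cdots|\mathbf A_R^{[k]}]$ is real, square and nonsingular.

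**(B3)** The datasets in a known set $\mathcal N$ are *noisy*: there, $\mathbf v^{[k]}$ is zero-mean Gaussian with unknown positive-definite covariance. These noise vectors are independent of each other and of the sources. The other datasets are *clean*: there, $\mathbf v^{[k]}=\mathbf 0$.

**Definition II.1.** The model is *identifiable* if all parameters that satisfy (B1)–(B3), have the given profiles and yield the same distribution have the same subspaces $\operatorname{span}(\mathbf A_i^{[k]})$, up to one permutation of the sources. It is *locally identifiable* if this holds among parameters whose mixing matrices lie in some neighborhood of the true ones.

The definition concerns subspaces only. In a noisy dataset, variance can always be moved from the noise to a source.

### B. Coupled Block Diagonalization

The covariance blocks unaffected by noise are indexed by

$$\mathcal E=\{(k,l):k\ne l,\ \text{or }k=l\notin\mathcal N\}.$$

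Let $\mathbf C_i$ be $\mathbf S_i$ with its blocks outside $\mathcal E$ set to zero. Then

$$\mathrm E\{\mathbf x^{[k]}\mathbf x^{[l]\top}\}=\sum_{i=1}^R\mathbf A_i^{[k]}\mathbf C_i^{[k,l]}\mathbf A_i^{[l]\top},\qquad(k,l)\in\mathcal E. \tag{2}$$

This is a coupled block diagonalization with some diagonal blocks missing.

**Definition II.2.** Sources $i\ne j$ are *confounded* if there are block-diagonal matrices $\mathbf M,\mathbf N$, not both zero, such that

$$\mathbf C_i\mathbf N=\mathbf M\mathbf C_j. \tag{3}$$

Transposing (3) shows that this relation is symmetric. Without noise, (3) is equation (55) of [1], which describes the singularity of the Fisher information matrix.

## III. Reducibility and Irreducibility

A *coupled congruence* is a map $\mathbf C\mapsto\mathbf T\mathbf C\mathbf T^\top$ with $\mathbf T$ block diagonal and nonsingular.

**Definition III.1.** Source $i$ is *reducible* if a real coupled congruence turns $\mathbf C_i$ into a direct sum, taken dataset by dataset, of two matrices with nonzero profiles. Otherwise it is *irreducible*.

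Equivalently, the source is reducible if some real block-diagonal idempotent $\mathbf\Pi\ne\mathbf 0,\mathbf I$ satisfies

$$\mathbf\Pi\mathbf C_i=\mathbf C_i\mathbf\Pi^\top. \tag{4}$$

Repeated splitting writes any $\mathbf C_i$ as a direct sum of *irreducible components*. For $\mathcal N=\emptyset$, Definition III.1 is that of [1, Section III]. With noise, it involves only the blocks that appear in (2).

## IV. Previous Related Identifiability Results

The conditions of [1] extend those for noise-free IVA [5], [6]. They rest on the coupled Schur lemma of Lahat, Jutten and Shapiro [4], which allows unequal dimensions. For joint block diagonalization by a single matrix, Cai and Liu [7, Theorem 2.5] proved that uniqueness is decided by pairwise linear systems. Theorem V.1 adapts the ideas of [4] and [7] to model (1). It is the starting point for our main result, which determines for which profiles the systems (3) can be nonsingular.

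Shared independent component analysis [8] allows Gaussian sources in noise, with scalar sources common to all datasets and noise that is diagonal in source coordinates. Double coupled tensor decompositions [9] allow more sources than sensors, using rank-1 terms and several covariance matrices per pair of datasets. Neither covers (1).

Our proofs use quiver representations. Sergeichuk [10] found the dimensions of indecomposable unitary representations. For $\mathcal N=\emptyset$, our results are close to what [4] and [10] give together, so the main novelty lies in the noisy and mixed cases.

Kac [11] and Schofield [12] developed the theory of general representations, including a recursion for the generic dimension of a space of morphisms. That theory does not apply directly, because covariance matrices are symmetric and hence not general. Scenario 3 below is caused by this symmetry. The appropriate setting is that of symmetric quivers [13], whose generic decompositions are described in [14] for tame type. Our quiver is wild as soon as $K\ge4$. We borrow reflections from [15], degeneration and dimension counting from [11], and the study of the image of a generic morphism from [12].

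## V. Main Result: JISA Identifiability

We begin with fixed covariances.

**Theorem V.1.** *Assume (B1)–(B3).*

*(a) The model is locally identifiable if and only if (iff) no two sources are confounded.*

*(b) If all sources are irreducible, the model is identifiable iff no two sources are confounded.*

*(c) Suppose that $\mathcal N=\emptyset$ and that all $\mathbf S_i^{[k,k]}$ are nonsingular. Then two sources are confounded iff an irreducible component of one is coupled congruent to an irreducible component of the other.*

The proof is in Appendix B. Parts (b) and (c) contain [1, Theorem V.1]. The two scenarios of [1, Theorem V.2] are instances of a shared component in (c).

To state the main result, let $\rho_k$ be the *reflection* that replaces the entry $m^{[k]}$ of an integer vector by $\sum_{l\ne k}m^{[l]}-m^{[k]}$. Given distinct datasets $k_1,\dots,k_r$, put $\mathbf m_{(0)}=\mathbf m$, $t_0(\mathbf m)=0$, and

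$$\mathbf m_{(j)}=\rho_{k_j}\mathbf m_{(j-1)},\qquad t_j(\mathbf m)=|\mathbf m_{(j-1)}|-2m^{[k_j]}. \tag{5}$$

Thus $t_j(\mathbf m)$ is the entry written at step $j$. We call $(k_1,\dots,k_r)$ a *chain* for $\mathbf m$ if

$$m^{[k_j]}>t_{j-1}(\mathbf m),\qquad j=1,\dots,r. \tag{6}$$

The empty sequence is a chain.

**Theorem V.2.** *Fix $\mathcal N$ and two profiles $\mathbf m,\mathbf n$. Consider the following scenarios, each of which asks for a sequence of distinct datasets $k_1,\dots,k_r$.*

***Scenario 1** ($r\ge1$). All $k_j$ are noisy. Up to exchanging $\mathbf m$ and $\mathbf n$, the sequence $(k_1,\dots,k_r)$ is a chain for $\mathbf m$, the sequence $(k_1,\dots,k_{r-1})$ is a chain for $\mathbf n$, and*
$$t_r(\mathbf n)<t_{r-1}(\mathbf n).$$

***Scenario 2** ($r\ge1$). The datasets $k_1,\dots,k_{r-1}$ are noisy and form a chain for both profiles, $k_r$ is clean, and*
$$t_r(\mathbf m)<0,\qquad t_r(\mathbf n)<0.$$

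***Scenario 3** ($r\ge0$). All $k_j$ are noisy, and $t_j(\mathbf m)=t_j(\mathbf n)=0$ for all $j$. Outside $\{k_1,\dots,k_r\}$, both profiles are supported on the same three noisy datasets. On these three, each profile has an odd sum and no entry exceeds the sum of the other two.*

*If one of these scenarios holds, then any two sources with profiles $\mathbf m,\mathbf n$ are confounded. If none holds, the pairs of covariances for which they are confounded lie in a proper algebraic subset.*

The proof is in Appendices C and D. It also shows that only $O(K^2)$ sequences need to be tested: sort the noisy datasets by nonincreasing $m^{[k]}$, breaking ties arbitrarily, and take $k_1,\dots,k_{r-1}$ to be an initial segment of that list.

To pass from local to global identifiability, we need to know which profiles give irreducible sources. Put $w_k=3$ for noisy $k$ and $w_k=2$ for clean $k$, and define

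$$\langle\mathbf m,\mathbf n\rangle=\sum_kw_km^{[k]}n^{[k]}-|\mathbf m|\,|\mathbf n|. \tag{7}$$

This is the number of unknowns in (3) minus the number of equations. A *doubling* of a profile replaces a zero entry at a noisy dataset by the sum of all entries.

**Theorem V.3.** *Almost every source with profile $\mathbf m$ is irreducible iff one of the following holds.*

*(a) The profile arises by zero or more doublings from a profile whose nonzero entries are $(1)$, or $(1,1)$ on two clean datasets, or $(1,1,1)$ or $(2,2,2)$ on three noisy datasets.*

*(b) $\langle\mathbf m,\mathbf m\rangle<0$, and the pair $(\mathbf m,\mathbf m)$ is in none of the three scenarios.*

The proof is in Appendix E. The three theorems combine as follows.

**Corollary V.4.** *Assume (B1)–(B3). If some pair $(\mathbf m_i,\mathbf m_j)$ with $i\ne j$ is in one of the scenarios, the model is never identifiable, even locally. Otherwise it is locally identifiable for almost all source covariances. If, in addition, every profile satisfies (a) or (b) of Theorem V.3, it is identifiable for almost all source covariances.*

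## VI. Discussion of the Identifiability Results

### A. Unequal Dimensions without Noise

If $\mathcal N=\emptyset$, only Scenario 2 with $r=1$ can occur. The profiles therefore rule out local identifiability exactly when two sources each have more than half of their total dimension in the same dataset. This answers the first question of Section I. It also explains the non-identifiable pair $\mathbf m_i=\mathbf m_j=(1,1,5)$ noted in [1, Appendix B].

### B. Equal Dimensions with Noise

**Corollary VI.1.** *Assume (B1)–(B3), with $m_i^{[k]}=m_i$ for all $k$ and $\mathcal N\neq\emptyset$.*

*(a) If $K=2$, the model is never identifiable.*

*(b) If $K=3$ and all datasets are noisy, the model is never identifiable when two of the $m_i$ are odd. Otherwise it is locally identifiable for almost all covariances.*

*(c) If $K\ge4$, or if $K=3$ and some dataset is clean, the model is identifiable for almost all covariances.*

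*Proof.* Let $\mathbf m=(c,\dots,c)$. For $K=2$ we have $t_1=0$ and $t_2=-c$, so Scenario 1 or 2 holds. For $K\ge3$ we have $t_2\ge t_1=(K-2)c\ge c$. There is then no chain of length two, and the only possible scenario is Scenario 3 with $r=0$. In case (c), also $\langle\mathbf m,\mathbf m\rangle<0$. Apply Corollary V.4. ∎

Part (a) was observed in [1]. Part (b) answers the second question of Section I: Gaussian IVA with three datasets is almost always identifiable without noise, and never identifiable when all three are noisy. Counting parameters does not reveal this, because (3) then has six equations and six unknowns.

## VII. Illustration

**Example VII.1.** Take four noisy datasets, with $\mathbf m_1=(3,2,1,1)$ and $\mathbf m_2=(2,3,1,1)$. System (3) has 35 equations and 28 unknowns. Along the sequence $(1,2)$,

$$t_1(\mathbf m_1)=1<m_1^{[2]},\qquad t_2(\mathbf m_2)=2<3=t_1(\mathbf m_2),$$

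so Scenario 1 holds. To see a solution directly, choose nonzero $\mathbf u,\mathbf z\in\mathbb R^3$ with $\mathbf C_1^{[l,1]}\mathbf u=0$ and $\mathbf C_2^{[l,2]}\mathbf z=0$ for $l=3,4$. Set

$$\mathbf M^{[1]}=\mathbf C_2^{[1,2]}\mathbf z\mathbf u^\top,\qquad\mathbf N^{[2]}=\mathbf z\mathbf u^\top\mathbf C_1^{[1,2]},$$

with all other blocks zero. Then $\mathbf C_2\mathbf N=\mathbf M\mathbf C_1$, and this solution is nonzero for almost all covariances.

The only chain for $\mathbf m_1$ of length greater than one is $(1,2)$, along which $t_1=t_2=1$. Since $t_1>0$ for every choice of $k_1$, the pair $(\mathbf m_1,\mathbf m_1)$ is in no scenario. By Theorem V.3, both profiles give irreducible sources almost surely. Two sources with the *same* profile $\mathbf m_1$ are thus almost always identifiable, whereas two with the *different* profiles $\mathbf m_1,\mathbf m_2$ never are.

**Example VII.2.** Doubling both profiles at a new noisy dataset gives $(7,3,2,1,1)$ and $(7,2,3,1,1)$. Scenario 1 holds along $(1,2,3)$. No shorter sequence works. Length one needs an entry above $7$. Length two needs $k\ne l$ with $2m^{[k]}+m^{[l]}>14$ and $2n^{[l]}+n^{[k]}>14$, which would force $k=l=1$.

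## VIII. Conclusion

For real Gaussian JISA with square nonsingular mixing, we determined which source dimensions permit local identifiability when any known set of datasets carries independent noise of unknown covariance. We also determined which dimensions give irreducible sources almost surely, in which case local and global identifiability almost surely coincide. Noise introduces obstructions that depend on the relative sizes and on the parity of the dimensions. Underdetermined mixtures, noise correlated across datasets and finite-sample accuracy are not covered.

## Appendix A: Some Algebraic Tools

### A. Representations

We work over $\mathbb R$ or $\mathbb C$. A *representation* is a linear map

$$F:F^+=\oplus_kF_k^+\longrightarrow F^-=\oplus_kF_k^-$$

whose $(k,k)$ block vanishes for every noisy $k$. A *morphism* $f:F\to G$ is a pair of block-diagonal maps $f^\pm:F^\pm\to G^\pm$ with $f^-F=Gf^+$. These are the representations of the quiver with vertices $k^\pm$ and an arrow $k^+\to l^-$ for each $(k,l)\in\mathcal E$.

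Transposition exchanges $k^+$ with $k^-$ and reverses morphisms. *Restriction* to a set of datasets replaces all other spaces by zero. A *brick* is a nonzero representation whose nonzero endomorphisms are invertible. Bricks are indecomposable.

Let $\mathcal S(\mathbf m)$ be the space of symmetric matrices with profile $\mathbf m$ and zero blocks outside $\mathcal E$. Thus $\mathbf C_i\in\mathcal S(\mathbf m_i)$, and sources $i,j$ are confounded iff $\operatorname{Hom}(\mathbf C_j,\mathbf C_i)\ne0$. This is a rank condition on a linear system. It is therefore Zariski closed and does not depend on the field.

If $F$ and $G$ have dimensions $a_k^\pm$ and $g_k^\pm$, the Euler form satisfies the standard identity [16]

$$\langle F,G\rangle:=\sum_k(a_k^+g_k^++a_k^-g_k^-)-\sum_{(k,l)\in\mathcal E}a_k^+g_l^-=\dim\operatorname{Hom}(F,G)-\dim\operatorname{Ext}^1(F,G). \tag{8}$$

In particular, $\langle F,G\rangle>0$ implies $\operatorname{Hom}(F,G)\ne0$. An integer vector $\mathbf m$ in place of $F$ means $a_k^\pm=m^{[k]}$. This agrees with (7), and gives

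$$\langle\mathbf m,G\rangle=\sum_kg_k^+m^{[k]}+\sum_kg_k^-\big((w_k-1)m^{[k]}-|\mathbf m|\big). \tag{9}$$

We use three kinds of small representations.

- $S_k^\pm$ is one-dimensional and sits at the vertex $k^\pm$.
- $E_{kl}$, for $(k,l)\in\mathcal E$, is the identity map from a line at $k^+$ to a line at $l^-$.
- $\Delta_{\mathcal D}$, for a set $\mathcal D$ of at least two datasets, is the matrix indexed by $\mathcal D$ with zero diagonal and all other entries one. For clean $k$, we put $\Delta_{\{k\}}=E_{kk}$.

### B. Nonsingular Representations

Call $F$ *nonsingular* if the map $F$ is bijective. Let $\pi_k^\pm$ project $F^\pm$ onto $F_k^\pm$. The operators $\pi_k^+$ and $F^{-1}\pi_k^-F$ make $F^+$ a module over the free algebra on $2K$ generators. Morphisms between nonsingular representations are exactly the module maps, and submodules correspond to nonsingular subrepresentations.

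Nonsingular representations are thus closed under kernels, images and cokernels, and clearly also under extensions. The words *simple* and *composition factor* always refer to this category.

Each $E_{kl}$ is simple, and $\Delta_{\{k,l\}}=E_{kl}\oplus E_{lk}$. For $|\mathcal D|\ge3$, the nonsingular matrix $\Delta_{\mathcal D}$ is simple. Indeed, a nonzero nonsingular subrepresentation contains at least two of the minus lines, hence at least two of the plus lines, hence all minus lines.

### C. Towers

Let $k$ be noisy and let $G$ vanish at dataset $k$. Define

$$\mathsf T_kG=\begin{bmatrix}0&I\\I&G\end{bmatrix},\qquad(\mathsf T_kG)_k^+=G^-,\quad(\mathsf T_kG)_k^-=G^+.$$

The following properties are read off from this matrix.

**(T1)** The functor $\mathsf T_k$ is exact, commutes with transposition and preserves the Euler form. Restriction is a bijection $\operatorname{Hom}(\mathsf T_kF,\mathsf T_kG)\to\operatorname{Hom}(F,G)$, because the components of a morphism at $k^\pm$ must equal $f^\mp$, where $f$ is its restriction.

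**(T2)** Let $F'$ be the restriction of $F$ to the datasets other than $k$. Then $F\cong\mathsf T_kF'$ iff the maps $F_k^+\to F'^-$ and $F'^+\to F_k^-$ are bijective. This property is preserved by extensions.

**(T3)** If $\dim G^+=\dim G^-$, then (9) gives $\langle\mathbf m,\mathsf T_kG\rangle=\langle\rho_k\mathbf m,G\rangle$.

For distinct datasets $k_1,\dots,k_j$, of which the first $j-1$ are noisy, write $\mathsf T_{<j}=\mathsf T_{k_1}\cdots\mathsf T_{k_{j-1}}$. A *tower* is one of the following:

- $P_j=\mathsf T_{<j}S_{k_j}^+$ or $P_j^\top=\mathsf T_{<j}S_{k_j}^-$, with $k_j$ noisy;
- $Q_j=\mathsf T_{<j}E_{k_jk_j}$, with $k_j$ clean;
- $\Theta=\mathsf T_{k_1}\cdots\mathsf T_{k_r}\Delta_{\mathcal D}$, with all $k_j$ noisy and $\mathcal D$ a set of three further noisy datasets.

There are finitely many towers. By (T1) they are bricks, with $\langle G,G\rangle=1$ for the first two kinds and $\langle\Theta,\Theta\rangle=0$. Using (T3), together with $\mathsf T_kS_l^+=E_{lk}$ and $\mathsf T_kS_l^-=E_{kl}$, we obtain

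$$\begin{aligned}
\langle\mathbf m,P_j\rangle&=m^{[k_j]}-t_{j-1},&\quad\langle\mathbf m,P_j^\top\rangle&=t_{j-1}-t_j,\\
\langle\mathbf m,Q_j\rangle&=-t_j,&\quad\langle\mathbf m,\Theta\rangle&=-3(t_1+\dots+t_r+s).
\end{aligned} \tag{10}$$

Here $t_j=t_j(\mathbf m)$, and $s$ is the sum of the entries of $\mathbf m$ outside $\mathcal D\cup\{k_1,\dots,k_r\}$.

## Appendix B: Proof of Theorem V.1

Let $\mathbf A=\oplus_k\mathbf A^{[k]}$. Let $\mathbf C$ be the direct sum of the $\mathbf C_i$, and let $\mathbf E_p$ be the coordinate projector onto source $p$. Subscripts $ij$ denote blocks of the partition into sources. By (2), the distribution determines $\mathbf{ACA}^\top$.

*No confounded pair.* Suppose that $\widehat{\mathbf A}\widehat{\mathbf C}\widehat{\mathbf A}^\top=\mathbf{ACA}^\top$. Put $\mathbf G=\mathbf A^{-1}\widehat{\mathbf A}$ and $\mathbf\Pi=\mathbf G\mathbf E_p\mathbf G^{-1}$. The matrix $\mathbf{\Pi C}=\mathbf G\mathbf E_p\widehat{\mathbf C}\mathbf G^\top$ is symmetric, so

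$$\mathbf\Pi_{ij}\mathbf C_j=\mathbf C_i(\mathbf\Pi_{ji})^\top\qquad\text{for all }i,j.$$

Hence $\mathbf\Pi_{ij}=\mathbf 0$ for $i\neq j$, and each $\mathbf\Pi_{ii}$ is an idempotent satisfying (4).

If $\mathbf G$ is close to $\mathbf I$, these idempotents are close to the corresponding blocks $\mathbf 0$ or $\mathbf I$ of $\mathbf E_p$, and therefore equal to them. This gives local identifiability.

If all sources are irreducible, every $\mathbf\Pi_{ii}$ is $\mathbf 0$ or $\mathbf I$ for any $\mathbf G$. The $R$ nonzero projectors $\mathbf G\mathbf E_p\mathbf G^{-1}$ sum to $\mathbf I$, so they are a permutation of the $\mathbf E_i$. This gives identifiability.

*A confounded pair.* Given a nonzero solution of (3), define $\mathbf L$ by $\mathbf L_{ij}=\mathbf M$ and $\mathbf L_{ji}=-\mathbf N^\top$, with zeros elsewhere. Then $\mathbf{LC}+\mathbf{CL}^\top=\mathbf 0$. Thus $\widehat{\mathbf A}=\mathbf Ae^{\theta\mathbf L}$ satisfies $\widehat{\mathbf A}\mathbf C\widehat{\mathbf A}^\top=\mathbf{ACA}^\top$.

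Keep all $\mathbf S_i$ unchanged. The signal covariance then changes only in the diagonal blocks of noisy datasets, and by $O(\theta)$. For small $\theta$, the positive-definite noise covariances absorb this change. For small $\theta\ne0$, the subspaces of source $i$ or $j$ have moved, by too little to reach those of another source. The model is therefore not locally identifiable. This proves (a) and (b).

*Part (c).* Since Hom is additive over direct sums, we may assume that both sources are irreducible. After a coupled congruence, their diagonal blocks are identities. The diagonal blocks of (3) then give $\mathbf M=\mathbf N$.

By (3) and its transpose, $\mathbf M^\top\mathbf M$ commutes with $\mathbf C_j$, and $\mathbf M\mathbf M^\top$ commutes with $\mathbf C_i$. Their spectral projectors satisfy (4), so both matrices are scalar. A nonzero $\mathbf M$ is therefore a multiple of an orthogonal matrix, which gives a coupled congruence. Conversely, $\mathbf C_i=\mathbf T\mathbf C_j\mathbf T^\top$ gives the solution $\mathbf M=\mathbf T$, $\mathbf N=\mathbf T^{-\top}$. ∎

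## Appendix C: The Scenarios Force Confounding

Since confounding is a closed condition, it suffices to treat generic $X\in\mathcal S(\mathbf m)$ and $Y\in\mathcal S(\mathbf n)$.

**Lemma C.1.** *Let $k_1,\dots,k_{i-1}$ be distinct noisy datasets, with $\operatorname{Hom}(X,P_j^\top)=0$ for all $j<i$. For any $G$ vanishing at these datasets, a morphism $X\to\mathsf T_{<i}G$ that vanishes outside them is zero.*

*Proof.* The case $i=1$ is trivial. To pass from $i$ to $i+1$, put $H=\mathsf T_{k_i}G$, and let $f:X\to\mathsf T_{<i}H$ vanish outside $k_1,\dots,k_i$.

The map $H_{k_i}^+\to G^-$ is injective, so $f$ also vanishes at $k_i^+$. Outside $k_1,\dots,k_{i-1}$, the image of $f$ thus lies in the subrepresentation $H_0=H_{k_i}^-$, which is a sum of copies of $S_{k_i}^-$. By the induction hypothesis, the composite $X\to\mathsf T_{<i}(H/H_0)$ is zero. So $f$ maps into $\mathsf T_{<i}H_0$, a sum of copies of $P_i^\top$, and $f=0$. ∎

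**Lemma C.2.** *Suppose that $X$ and $Y$ have nonsingular diagonal blocks at clean datasets, and that Scenario 1 or 2 holds. Up to exchanging $X$ and $Y$, there are $i\le r$, a tower $G$ of the form $P_i$ or $Q_i$, and morphisms $f:X\to G$ and $g:Y\to G^\top$ such that $g^\top f:X\to Y$ is nonzero at $k_i^+$.*

*Proof.* Suppose that for some $i\le r$, the dataset $k_i$ is noisy and $X$ or $Y$ has a nonzero morphism to $P_i^\top$. Take the least such $i$. In Scenario 1 it exists, since $\langle\mathbf n,P_r^\top\rangle>0$ by (10).

If $i<r$, name the matrices so that there is a nonzero $g:Y\to P_i^\top$. If $i=r$, we are in Scenario 1, and such a $g$ exists with the naming of that scenario. In both cases, (6) and (10) give a nonzero $f:X\to P_i$. By Lemma C.1, $f$ is nonzero at $k_i^+$ and $g$ is nonzero at $k_i^-$. Since $P_i$ is one-dimensional at $k_i^+$, the composite $g^\top f$ is nonzero there.

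If there is no such $i$, we are in Scenario 2. By (10), there are nonzero morphisms $f:X\to Q_r$ and $g:Y\to Q_r=Q_r^\top$. By Lemma C.1, neither vanishes at the dataset $k=k_r$. Since $f_k^+=f_k^-X^{[k,k]}$, both components of $f$ at $k$ are nonzero, and likewise for $g$. Hence $g^\top f$ is nonzero at $k^+$. ∎

It remains to treat Scenario 3. Since all $t_j$ vanish, (T2) shows that generic $X$ and $Y$ arise by applying $\mathsf T_{k_1}\cdots\mathsf T_{k_r}$ to their restrictions to the three remaining datasets. By (T1), we may assume that $r=0$. Call the three datasets $\mathcal D=\{1,2,3\}$. The matrix

$$\begin{bmatrix}0&X^{[1,2]}&-X^{[1,3]}\\-X^{[2,1]}&0&X^{[2,3]}\\X^{[3,1]}&-X^{[3,2]}&0\end{bmatrix}$$

is skew-symmetric of odd order, so it has a nonzero kernel vector $(u_1,u_2,u_3)$. For each $l$, the vector $X^{[l,k]}u_k$ is the same for both $k\ne l$. This defines a nonzero morphism $f:\Delta_{\mathcal D}\to X$. Likewise there is a nonzero $g:\Delta_{\mathcal D}\to Y$.

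Generic $X$ and $Y$ are nonsingular, by the construction that opens Appendix D. Since $\Delta_{\mathcal D}$ is simple, $f$ and $g$ are injective. So $f^\top$ is surjective, and $gf^\top:X\to Y$ is nonzero. This proves the first assertion of Theorem V.2. ∎

## Appendix D: There Are No Other Scenarios

We work over $\mathbb C$. We first find the composition factors that a profile cannot avoid. We then deduce that the image of a minimal morphism between generic matrices is a tower. Finally, a dimension count turns this tower into one of the scenarios.

### A. Forced Composition Factors

Call $\mathbf m$ *balanced* if $2m^{[k]}\le|\mathbf m|$ for every noisy $k$. A *cover* of $\mathbf m$ is a multiset of sets of datasets in which each $k$ occurs $m^{[k]}$ times, and each set is either a clean singleton or has at least two elements. A cover gives the nonsingular matrix $\oplus_{\mathcal D}\Delta_{\mathcal D}\in\mathcal S(\mathbf m)$.

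Every balanced $\mathbf m$ has a *standard cover*, built as follows. If a clean $k$ has $2m^{[k]}>|\mathbf m|$, first take $2m^{[k]}-|\mathbf m|$ copies of $\{k\}$. The remaining vector $\mathbf m'$ has no entry above $|\mathbf m'|/2$. List the datasets in order, with multiplicities $\mathbf m'$, and deal the list cyclically into $\lfloor|\mathbf m'|/2\rfloor$ sets. No set receives a dataset twice. These sets are pairs, except for one triple when $|\mathbf m'|$ is odd, in which case $\mathbf m'=\mathbf m$. In particular, a generic element of $\mathcal S(\mathbf m)$ is nonsingular.

A simple representation is *forced* for $\mathbf m$ if it is a composition factor of every nonsingular element of $\mathcal S(\mathbf m)$.

**Lemma D.1.** *Let $\mathbf m$ be balanced and let $L$ be simple. If $L$ is not forced, it is not a composition factor of a generic element of $\mathcal S(\mathbf m)$. If $L$ is forced, it is one of the following:*

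*(i) $E_{kk}$, with $k$ clean and $2m^{[k]}>|\mathbf m|$;*

*(ii) $\Delta_{\mathcal D}$, where $\mathcal D$ is the support of $\mathbf m$, consists of three noisy datasets, and $|\mathbf m|$ is odd;*

*(iii) $E_{kl}$ or $E_{lk}$, with $k\neq l$, $k$ noisy and $m^{[k]}>\sum_{j\ne k,l}m^{[j]}$.*

*Proof.* Suppose that a nonsingular $X_0\in\mathcal S(\mathbf m)$ lacks the factor $L$. By the Jacobson density theorem, some element of the free algebra acts as zero on $L$ and as the identity on every composition factor of $X_0$. Its determinant on $X^+$ is a regular function of the nonsingular matrix $X$. This function equals one at $X_0$ and vanishes whenever $L$ is a factor of $X$. This proves the first claim.

Now let $L$ be forced. It is a factor of the matrix given by the standard cover, so its support is a singleton, a pair or a triple. This support must be a member of every cover.

A singleton occurs in the standard cover only as in (i).

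Consider the triple $\mathcal D$ of the standard cover. If it contains a clean dataset, split that dataset off as a singleton. If some pair $e$ of the cover is not contained in $\mathcal D$, move an element of $\mathcal D\setminus e$ into $e$. Either move yields a cover without $\mathcal D$. So a forced triple is as in (ii).

Finally, suppose that $\{k,l\}$ is in every cover, and choose a cover with the fewest copies of it. Call a member *outer* if it contains a dataset other than $k$ and $l$. An outer set disjoint from $\{k,l\}$ could be merged with a copy of $\{k,l\}$. An outer set that meets $\{k,l\}$ and contains two other datasets could pass one of them to such a copy. Both moves contradict minimality. So there are exactly $p=\sum_{j\ne k,l}m^{[j]}$ outer sets.

Suppose that each of $k,l$ is clean or has entry at most $p$. Delete one copy of $\{k,l\}$. If $k$ is clean, reinsert it as a singleton. Otherwise $k$ lies in at most $p-1$ outer sets, and we add it to another outer set. Do the same for $l$. This contradicts minimality and proves (iii). ∎

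### B. Images of Minimal Morphisms

If $\mathbf m$ is unbalanced at the noisy dataset $k$, let $\mathbf m^\circ$ be obtained by lowering $m^{[k]}$ to the sum of the other entries. Otherwise let $\mathbf m^\circ=\mathbf m$. The vector $\mathbf m^\circ$ is balanced. For $X\in\mathcal S(\mathbf m)$, let $X^\circ\in\mathcal S(\mathbf m^\circ)$ be the principal submatrix that keeps the first coordinates of each dataset.

In the unbalanced case, suppose that $X^\circ$ is nonsingular. Its $k$th block row, without the zero diagonal block, is then square and invertible. Eliminating the remaining rows and columns of dataset $k$ gives, for some $c$,

$$X\cong X^\circ\oplus(S_k^+\oplus S_k^-)^{\oplus c}. \tag{11}$$

**Lemma D.2.** *There are $X\in\mathcal S(\mathbf m)$ and $Y\in\mathcal S(\mathbf n)$, which may be chosen in any prescribed nonempty Zariski-open sets, such that every brick $G$ that is the image of a morphism $X\to Y$ is a tower. If $G=\Theta$, then outside $k_1,\dots,k_r$ both profiles satisfy the support, parity and triangle conditions of Scenario 3.*

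*Proof.* Write $X_{\mathcal J}$ for the restriction of $X$ to a set $\mathcal J$ of datasets. We require nonsingular clean diagonal blocks, and nonsingular $(X_{\mathcal J})^\circ$ and $(Y_{\mathcal J})^\circ$ for every $\mathcal J$.

By Lemma D.1, we can choose $Y$ so that no $(Y_{\mathcal J})^\circ$ has an unforced factor $\Delta_{\mathcal D}$ with $|\mathcal D|=3$. These matrices have finitely many composition factors. We can therefore choose $X$ so that every factor common to $(X_{\mathcal J})^\circ$ and $(Y_{\mathcal J})^\circ$ is forced for the profile of $(X_{\mathcal J})^\circ$.

*Step 1.* Suppose that $G=S_k^\pm$. At a clean dataset, the invertible diagonal blocks give the two components of a morphism $X\to Y$ equal rank. Hence $k$ is noisy, and $G$ is a tower.

*Step 2.* Otherwise $G$ has no summand $S_k^\pm$. So for every $k$, the map $G_k^+\to G^-$ is injective and the map $G^+\to G_k^-$ is surjective. The first property shows that the surjection $X\to G$ kills the summands $S_k^+$ in (11). Thus $X^\circ\to G$ is surjective on the plus spaces. By the second property, it is also surjective on the minus spaces.

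The same argument for $Y\to G^\top$ shows that $G$ embeds in $Y^\circ$. So $G$ is the image of a morphism $X^\circ\to Y^\circ$. It is therefore nonsingular, and its composition factors are forced for $\mathbf m^\circ$.

*Step 3.* At most one forced factor $L$ has type (i) or (ii). In type (i), its dataset belongs to every pair of type (iii), since it carries the largest entry. In type (ii), every such pair lies in $\mathcal D$. In both cases, (8) gives

$$\langle L,E\rangle=\langle E,L\rangle=0$$

for every forced $E$ of type (iii). There are no nonzero morphisms between distinct simple objects, so $\operatorname{Ext}^1$ vanishes in both directions.

If $L$ is a factor of the indecomposable $G$, it follows that all factors of $G$ equal $L$. A composite $G\twoheadrightarrow L\hookrightarrow G$ is then a nonzero endomorphism, so $G=L$, which is a tower.

If $L=\Delta_{\mathcal D}$, it is forced for both $\mathbf m^\circ$ and $\mathbf n^\circ$, so both have odd sums. Lowering an unbalanced entry gives an even sum. Hence $\mathbf m=\mathbf m^\circ$ and $\mathbf n=\mathbf n^\circ$, and the stated conditions hold.

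*Step 4.* In the remaining case, all factors of $G$ have type (iii). Let $k_1$ be any noisy dataset whose entry in $\mathbf m$ is largest among the noisy ones. The same is then true in $\mathbf m^\circ$. By the inequality in (iii), $k_1$ belongs to every forced pair. So each factor is $\mathsf T_{k_1}S_l^\pm$ for some $l$. By (T2), $G\cong\mathsf T_{k_1}G'$, where $G'$ is the restriction of $G$ to the other datasets.

By (T1), $G'$ is a brick. It is the image of the restricted morphism, and our requirements on $X$ and $Y$ pass to restrictions. Induction on the number of datasets completes the proof. ∎

### C. A Dimension Count

**Lemma D.3.** *If $G$ is a tower and $\langle\mathbf m,G\rangle<\langle G,G\rangle$, then $G$ is not a quotient of a generic $X\in\mathcal S(\mathbf m)$.*

*Proof.* Let $G$ have dimensions $g_k^\pm$, and let $f:X\to G$ be surjective. In $\mathbb C^{m^{[k]}}$, put $U_k=\ker f_k^+$ and $W_k=\operatorname{im}(f_k^-)^\top$. These subspaces have codimension $g_k^+$ and dimension $g_k^-$, respectively, and

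$$y^\top X^{[l,k]}u=0\qquad\text{for }y\in W_l,\ u\in U_k,\ (k,l)\in\mathcal E. \tag{12}$$

The morphism $ff^\top:G^\top\to G$ is zero or invertible. Indeed, $Q_j$ and $\Theta$ are bricks equal to their transposes, and by (T1) there are no nonzero morphisms between $P_j$ and $P_j^\top$.

If $ff^\top$ is invertible, then $U_k\cap W_k=0$ for all $k$. For fixed subspaces, (12) then imposes $\sum_{\mathcal E}(m^{[k]}-g_k^+)g_l^-$ independent linear conditions on the symmetric matrix $X$. The subspaces vary in a variety of dimension

$$\sum_k\big[g_k^+(m^{[k]}-g_k^+)+g_k^-(m^{[k]}-g_k^-)\big].$$

By (8), such matrices $X$ lie in a set of codimension at least $\langle G,G\rangle-\langle\mathbf m,G\rangle>0$.

If $ff^\top=0$, then $W_k\subseteq U_k$ for all $k$. This lowers the dimension of the variety of subspaces by $\sum_kg_k^+g_k^-$. The conditions for $(k,l)$ and $(l,k)$ now overlap exactly in $W_l\otimes W_k$, which lowers their number by $\sum_{k<l}g_k^-g_l^-$. No condition on a clean diagonal block is lost, because $g_k^-\le1$ there. The bound on the codimension thus changes by

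$$\delta(G)=\sum_kg_k^+g_k^--\sum_{k<l}g_k^-g_l^-.$$

Applying $\mathsf T_k$ adds $\dim G^+\dim G^-$ to both sums, so it preserves $\delta$. Finally, $\delta(S_k^\pm)=0$, $\delta(E_{kk})=1$, and $\delta(\Delta_{\mathcal D})=0$ for $|\mathcal D|=3$. The codimension is again positive. ∎

### D. End of the Proof of Theorem V.2

Suppose that the closed set of confounded pairs is not proper, so that every pair is confounded. Choose $X,Y$ as in Lemma D.2, inside the open sets that Lemma D.3 provides for all towers.

Take a nonzero morphism $X\to Y$ whose image $G$ has least total dimension. Then $G$ is a brick, since a nonzero singular endomorphism of $G$ would yield a smaller image. So $G$ is a tower. It is a quotient of $X$, and $G^\top$ is a quotient of $Y$.

We use the following observation. If $H^-\ne0$, then $S_{k_j}^+$ is a quotient of $\mathsf T_{k_j}H$, so $P_j$ is a quotient of $\mathsf T_{<j}\mathsf T_{k_j}H$. When the latter is a quotient of $X$, Lemma D.3 and (10) give the $j$th inequality of (6) for $\mathbf m$. The same holds for $Y$ and $\mathbf n$.

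*Case 1: $G=Q_r$.* By the observation, $(k_1,\dots,k_{r-1})$ is a chain for both profiles. Lemma D.3 and (10) give $t_r(\mathbf m)<0$ and $t_r(\mathbf n)<0$. This is Scenario 2.

*Case 2: $G=\Theta$.* Now $(k_1,\dots,k_r)$ is a chain for both profiles. If $t_j<t_{j-1}$ for some $j\le r$ and one of the profiles, Scenario 1 holds along $(k_1,\dots,k_j)$. Otherwise all $t_j$ are nonnegative. Lemma D.3 and (10) then force them all to vanish. With Lemma D.2, this is Scenario 3.

*Case 3: $G=P_r$ or $P_r^\top$.* By exchanging the profiles, we may assume that $G=P_r$. The observation shows that $(k_1,\dots,k_{r-1})$ is a chain for $\mathbf n$, and it gives (6) for $\mathbf m$ when $j\le r-2$. Lemma D.3 and (10) give

$$m^{[k_r]}>t_{r-1}(\mathbf m),\qquad t_r(\mathbf n)<t_{r-1}(\mathbf n).$$

For $r=1$, this is Scenario 1. Let $r\ge2$. If $t_j(\mathbf m)<t_{j-1}(\mathbf m)$ for some $j\le r-2$, then Scenario 1 holds along $(k_1,\dots,k_j)$ with the profiles exchanged. Otherwise $\mathbf m_{(r-2)}$ is nonnegative, and (5) gives

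$$m^{[k_r]}>t_{r-1}(\mathbf m)\ge t_{r-2}(\mathbf m)+m^{[k_r]}-m^{[k_{r-1}]}.$$

This yields the missing inequality $m^{[k_{r-1}]}>t_{r-2}(\mathbf m)$, so Scenario 1 holds. ∎

The choice of $k_1$ in Step 4 of Lemma D.2, repeated at each stage, justifies the sorting rule stated after Theorem V.2.

## Appendix E: Proof of Theorem V.3

We work over $\mathbb R$. By (4), a matrix $X\in\mathcal S(\mathbf m)$ is reducible iff it has an idempotent endomorphism $\phi=\phi^\top$ other than zero and the identity. The reducible matrices form a semialgebraic set.

### A. Doublings and the Profiles in (a)

For generic $X$ with a doubled profile, (T1) and (T2) show that restriction is an isomorphism of endomorphism algebras. It commutes with transposition. So $X$ is reducible iff its restriction is, and it suffices to examine the initial profiles.

The profile $(1)$ is irreducible.

For $(c,c)$ on two clean datasets, whitening and a singular value decomposition reduce $X$ when $c\ge2$. When $c=1$, any nonzero correlation makes $X$ irreducible.

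For $(c,c,c)$ on three noisy datasets, we can generically normalize $X^{[1,2]}=X^{[1,3]}=I$. Put $B=X^{[2,3]}$. Equation (4) becomes

$$\Pi^{[2]}=\Pi^{[3]}=\Pi^{[1]\top},\qquad\Pi^{[2]}B=B\,\Pi^{[2]\top}.$$

So $X$ is reducible iff $B$ is congruent to a nontrivial direct sum. This is impossible for $c=1$. For $c=2$, it requires $B$ to be symmetric, which is not generic. For $c\ge3$, it holds on the open set where $B+B^\top$ is positive definite. There, $B$ is congruent to the identity plus a skew-symmetric matrix, which splits orthogonally into blocks of order at most two.

This proves that (a) is sufficient. It also shows that the profiles obtained from larger values of $c$ are reducible on a set of positive measure.

### B. Sufficiency of (b)

Suppose that the matrices that split into parts with nonzero profiles $\mathbf a$ and $\mathbf b=\mathbf m-\mathbf a$ have positive measure. The corresponding idempotents form a manifold of dimension $2\sum_ka^{[k]}b^{[k]}$. Each imposes $\sum_{\mathcal E}a^{[k]}b^{[l]}$ independent linear conditions through (4). Hence $\langle\mathbf a,\mathbf b\rangle\ge0$.

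By Theorem V.2, some pair of these matrices is not confounded. There are then no nonzero morphisms between their parts, so $\langle\mathbf a,\mathbf a\rangle\le0$ and $\langle\mathbf b,\mathbf b\rangle\le0$ by (8). With $\|\mathbf a\|_w^2=\sum_kw_k(a^{[k]})^2$, the Cauchy–Schwarz inequality gives

$$|\mathbf a||\mathbf b|\le\sum_kw_ka^{[k]}b^{[k]}\le\|\mathbf a\|_w\|\mathbf b\|_w\le|\mathbf a||\mathbf b|.$$

All three values of the Euler form therefore vanish. So $\langle\mathbf m,\mathbf m\rangle=0$, contradicting (b).

### C. Necessity

Suppose that neither (a) nor (b) holds.

*Case 1: $(\mathbf m,\mathbf m)$ is in Scenario 1 or 2.* Let $X$ have nonsingular clean diagonal blocks, and apply Lemma C.2 with $Y=X$. If $G=P_i$, put $\phi=g^\top f+f^\top g$. The second term factors through $P_i^\top$, which vanishes at $k_i^+$, so $\phi\neq0$. If $G=Q_r$, the proof of that lemma allows $g=f$, and we put $\phi=f^\top f\ne0$. In both cases $\phi=\phi^\top$.

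If $\phi$ were invertible, $X$ would be a direct summand of $P_i\oplus P_i^\top$ or of $Q_r$. By the Krull–Schmidt theorem and the equalities $\dim X_k^+=\dim X_k^-$, it would be the whole of it. Then $\mathbf m$ would arise from $(1)$ by doublings, which is excluded. So $\phi$ is singular.

If $\phi$ is not nilpotent, the projector onto its generalized kernel is a nontrivial idempotent. It is a polynomial in $\phi$, so $X$ is reducible.

If $\phi$ is nilpotent, replace it by its last nonzero power, so that $\phi^2=0$. Choose a Jordan basis for $T=\phi^+$ in each dataset, and group the basis vectors into three classes. Since $XT$ is symmetric, we obtain

$$T=\begin{bmatrix}0&0&I\\0&0&0\\0&0&0\end{bmatrix},\qquad X=\begin{bmatrix}0&0&B\\0&*&*\\B&*&*\end{bmatrix},$$

where $B$ is symmetric and has zero blocks outside $\mathcal E$. Replace the top left blocks of $T$ and $X$ by $\theta I$ and $\theta B$, and call the results $T_\theta$ and $X_\theta$. Then $X_\theta\in\mathcal S(\mathbf m)$, the matrix $X_\theta T_\theta$ is symmetric, and $T_\theta/\theta$ is a nontrivial idempotent for $\theta\neq0$. So $X$ is a limit of reducible matrices.

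The reducible set is thus dense. Being semialgebraic, it has full measure.

*Case 2: $(\mathbf m,\mathbf m)$ is in neither Scenario 1 nor Scenario 2.* Starting from $r=0$, we build a chain of noisy datasets such that

$$0=t_0\le t_1\le\dots\le t_r,\qquad3t_r<|\mathbf m_{(r)}|. \tag{13}$$

Suppose that an unused dataset $k$ has $w_km^{[k]}>|\mathbf m_{(r)}|$, and set $k_{r+1}=k$. If $k$ were clean, then $t_{r+1}<0$, giving Scenario 2. So $k$ is noisy, and $m^{[k]}>t_r$ by (13). The longer sequence is therefore a chain. Since Scenario 1 fails, $t_{r+1}\ge t_r$. Moreover,

$$3t_{r+1}-|\mathbf m_{(r+1)}|=|\mathbf m_{(r)}|-3m^{[k]}<0,$$

so (13) persists.

The process ends with a nonzero, nonnegative vector $\mathbf p=\mathbf m_{(r)}$ such that $w_kp^{[k]}\le|\mathbf p|$ for all $k$, strictly at $k_1,\dots,k_r$. Reflections at noisy datasets preserve (7), so

$$\langle\mathbf m,\mathbf m\rangle=\sum_kp^{[k]}\big(w_kp^{[k]}-|\mathbf p|\big)\le0. \tag{14}$$

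A profile in Scenario 3 reflects to a vector supported on three noisy datasets, so it has $\langle\mathbf m,\mathbf m\rangle\ge0$. Strict inequality in (14) would therefore imply (b). Hence equality holds.

It follows that all $t_j$ vanish and that $w_kp^{[k]}=|\mathbf p|$ on the support of $\mathbf p$. Thus $\sum1/w_k=1$ over that support, and $\mathbf p$ is either $(c,c)$ on two clean datasets or $(c,c,c)$ on three noisy datasets. The profile $\mathbf m$ arises from $\mathbf p$ by doublings. Since (a) fails, $c\ge2$ in the first case and $c\ge3$ in the second. By Part A, the reducible sources have positive measure. ∎
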